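\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cl}{\mathscr{L}^\infty}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\loss}{\mathrm{L}}
\newcommand{\lossinf}{\loss_\star}
\newcommand{\Cinf}{C_\star}
\newcommand{\maxcost}{c_{\max}}
\newcommand{\maxloss}{\ell_{\max}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[The Pareto frontier of a heterogeneous SIS model]
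{The Pareto frontier of a heterogeneous SIS model:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We consider the trade-off between the cost of a vaccination strategy and
  the resulting loss in a heterogeneous SIS model, where the loss is the
  effective reproduction number or the size of the endemic state. Delmas,
  Dronnier and Zitt showed that the Pareto frontier is a continuous
  decreasing curve and that the Pareto optima form a compact set. Their
  proof depends on the weak-* continuity of the two losses, which they
  obtain in a companion paper using the spectral theory of collectively
  compact operators.

  We give a short proof of the whole theorem, continuity of the losses
  included, under the same assumption. One explicit truncation of a strict
  subsolution handles both losses. Apart from the Banach--Alaoglu theorem,
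  only elementary integration theory is used.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

When individuals differ in the way they catch and transmit a disease, the
effect of a stock of vaccine depends on who receives it. Delmas, Dronnier
and Zitt~\cite{ddz-opt} study this allocation problem for their
infinite-dimensional SIS model~\cite{ddz-sis}. Their main
result, \cite[Theorem~1.1]{ddz-opt}, describes the best possible compromises
between cost and loss; an earlier version is in~\cite{ddz-targeted}. It
allows an arbitrary probability space of features, a kernel which is neither
symmetric nor irreducible, and recovery rates arbitrarily close to zero.

The difficulty of this result lies in one fact, quoted
in~\cite[Proposition~4.1]{ddz-opt} from the companion paper~\cite{ddz-topo}:
the losses are continuous for the weak-* topology, which makes the set of
strategies compact. Our aim is to prove this fact directly, and so to obtain
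a short proof of the theorem starting from the definitions.

\subsection{Literature on the continuity of the losses}

For the reproduction number, the proof in~\cite[Theorem~4.2]{ddz-topo} has
four ingredients: the compactness of the next-generation operator on $L^p$;
the equality of its spectral radii on $L^p$ and on bounded functions; the
Amir--Lindenstrauss theorem, to reduce continuity to sequential continuity;
and Anselone's theorem~\cite{anselone} on the spectra of collectively compact
sequences. The size of the endemic state, \cite[Theorem~4.6]{ddz-topo}, needs
a further argument. It builds on the study of equilibria in~\cite{ddz-sis},
which uses the SIS semi-flow and the Krein--Rutman theorem. None of these
results is used below.

Related questions arise in other settings. Meyer~\cite{meyer} proves the
continuity of the Perron root of a matrix without complex analysis. Lemmens
and Nussbaum~\cite{ln}, and recently Lu and Zhang~\cite{lz}, give conditions
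for the continuity of the cone spectral radius of an order-preserving
homogeneous map. They consider perturbations which are small in norm, and a
weak-* small change of strategy need not be of this kind. Bollob\'as, Janson
and Riordan~\cite[Theorems~1.9 and~1.10]{bjr} prove that the survival
probability of a multi-type branching process, an analogue of the size of the
endemic state, depends continuously on the kernel when kernels are symmetric.

\subsection{Main result}

\subsubsection{The model and its two losses}

Let $(\Omega,\mathscr F,\mu)$ be a probability space. We work throughout
under the hypothesis of \cite[Theorem~1.1]{ddz-opt}.

\begin{hyp}[On the rates]\label{hyp:sis}
  The recovery rate $\gamma:\Omega\to(0,\infty)$ is measurable and bounded,
  the transmission rate $k:\Omega^2\to\R_+$ is measurable, and there are
  $q\in(1,\infty)$ and $M\in(0,\infty)$ such that:
  \[
    \int_\Omega \frac{k(x,y)^q}{\gamma(y)^q}\,\mu(\rd y)\leq M^q
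    \quad\text{for all } x\in\Omega.
  \]
\end{hyp}

Let $p=q/(q-1)$ and let $\norm{\cdot}_p$ be the norm of $L^p=L^p(\mu)$. We
write $\cl$ for the space of bounded measurable functions, $\cl_+$ for its
non-negative elements, and $\norm{\cdot}$ for the supremum norm and the
associated operator norm. Relations between elements of $\cl$ are meant at
every point.

A \emph{strategy} gives, for each feature, the proportion left unvaccinated.
It is an element of:
\[
  \Delta=\{\eta\in L^\infty(\mu)\,\colon\, \zero\leq\eta\leq\un\}.
\]
This set carries the weak-* topology, and is compact by the Banach--Alaoglu
theorem. To $\eta\in\Delta$ corresponds a positive operator on $\cl$, which
does not depend on the representative of~$\eta$:
\[
  T_\eta f(x)=\int_\Omega \frac{k(x,y)}{\gamma(y)}\,\eta(y)f(y)\,\mu(\rd y).
\]
An \emph{equilibrium} for $\eta$ is a measurable function
$g:\Omega\to[0,1]$ such that:
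\begin{equation}\label{eq:equilibrium}
  (\un-g)\,T_\eta(\gamma g)=\gamma g.
\end{equation}
There is a largest equilibrium $\mathfrak g_\eta$; we construct it in
Section~\ref{sec:I}. The two losses are the \emph{effective reproduction
number} and the \emph{size of the endemic state}:
\[
  R_e(\eta)=\lim_{n\to\infty}\norm{T_\eta^n}^{1/n}
  =\inf_{n\geq1}\norm{T_\eta^n}^{1/n}
  \qquad\text{and}\qquad
  \I(\eta)=\int_\Omega \mathfrak g_\eta\,\eta\,\rd\mu.
\]

\subsubsection{The bi-objective problem}

Given a cost $C$ and a loss $\loss$, the \emph{outcome} of $\eta$ is the pair
$(C(\eta),\loss(\eta))$. The strategy $\eta$ is \emph{Pareto optimal} if every
$\xi\in\Delta$ with $C(\xi)\leq C(\eta)$ and $\loss(\xi)\leq\loss(\eta)$ has
the same outcome as $\eta$. Such strategies form the set $\cp$, and their
outcomes form the \emph{Pareto frontier} $\F$. Put $\maxcost=C(\zero)$ and
$\maxloss=\loss(\un)$. For $\ell\in[0,\maxloss]$ and $c\in[0,\maxcost]$, we
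consider the two problems:
\begin{align}
  \Cinf(\ell)&=\inf\{C(\eta)\,\colon\,\eta\in\Delta,\ \loss(\eta)\leq\ell\},
  \label{eq:PC}\\
  \lossinf(c)&=\inf\{\loss(\eta)\,\colon\,\eta\in\Delta,\ C(\eta)\leq c\}.
  \label{eq:PL}
\end{align}
Here and below, ``decreasing'' means strictly decreasing.

\begin{theorem}[Delmas, Dronnier and Zitt]\label{thm:main}
  Suppose Assumption~\ref{hyp:sis} holds. Let $\loss\in\{R_e,\I\}$, and let
  $C(\eta)=\int_\Omega(\un-\eta)\,\rd\mu$ be the uniform cost. Then:
  \begin{enumerate}[(i)]
  \item\label{it:C} $\Cinf$ is continuous and decreasing on $[0,\maxloss]$.
  \item\label{it:L} $\lossinf$ is continuous on $[0,\maxcost]$; it is
    decreasing on $[0,\Cinf(0)]$ and vanishes on $[\Cinf(0),\maxcost]$.
  \item\label{it:F} $\F$ is compact and connected, and:
    \begin{equation}\label{eq:F}
      \F=\{(c,\lossinf(c))\,\colon\, c\in[0,\Cinf(0)]\}
        =\{(\Cinf(\ell),\ell)\,\colon\,\ell\in[0,\maxloss]\}.
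    \end{equation}
  \item\label{it:P} $\cp$ is a compact subset of $\Delta$.
  \end{enumerate}
\end{theorem}

\subsection{On the proof and its sources}

Each loss is an infimum of continuous functions, so the real issue is lower
semi-continuity. For each loss, a lower bound is certified by a
\emph{subsolution} $f\leq\Phi_\eta f$ of a suitable map $\Phi_\eta$. When
$\eta$ is replaced by a nearby strategy $\xi$, the function $f$ may cease to be
a subsolution, even if the inequality was strict on $\{f>0\}$: the gap need not
be bounded away from zero, and $\Phi_\xi f$ need not be uniformly close to
$\Phi_\eta f$. Lemma~\ref{lem:trunc} shows that in the strict case, for a small
constant $a>0$, the function:
\[
  \min\bigl(f,(\Phi_\xi f-a)_+\bigr)
\]
is a subsolution for $\xi$ and is close to $f$. This lemma and its use for
both losses are the contribution of the present paper.

The other ingredients are known, and we include their proofs.
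Section~\ref{sec:pareto} condenses the argument of
\cite[Section~2.3]{ddz-opt}. The approximation in Lemma~\ref{lem:T} is that
of~\cite[Lemma~1.11]{bjr}. Lemma~\ref{lem:CW} is a Collatz--Wielandt
characterization, that is, a weak form of the Krein--Rutman theorem~\cite{kr},
and normalizing a divergent Neumann series is a classical way to such results.
Monotone iteration, and the scaling of a fixed point of a concave map, are
standard~\cite{amann,krasno}. Sub-eigenvectors are used to prove lower
semi-continuity of a spectral radius in~\cite{ln,lz}, under a geometric
condition on the cone at an eigenvector. A different lattice truncation gives
an upper bound on the spectral radius in~\cite[Lemma~5.2]{lz}.

\subsection{Structure of the paper}

Sections~\ref{sec:pareto} and~\ref{sec:sub} are abstract: the first derives the
shape of the frontier from the regularity of the loss, and the second contains
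the truncation lemma. Section~\ref{sec:sis} applies them to the SIS model.

\section{The Pareto frontier of a regular loss}\label{sec:pareto}

\begin{hyp}[On the two objectives]\label{hyp:CL}
  The functions $C,\loss:\Delta\to\R_+$ are continuous. We have $C(\un)=0$,
  and $C(\xi)<C(\eta)$ whenever $\eta\leq\xi$ and $\eta\neq\xi$. For
  $\xi,\eta\in\Delta$ and $\theta\in[0,1]$:
  \begin{equation}\label{eq:subhom}
    \xi\leq\theta\eta\quad\Longrightarrow\quad
    \loss(\xi)\leq\theta\,\loss(\eta).
  \end{equation}
\end{hyp}

In particular $C\leq\maxcost$, $\loss\leq\maxloss$ and $\loss(\zero)=0$.

\begin{proposition}[Shape of the frontier]\label{prop:pareto}
  Under Assumption~\ref{hyp:CL}, Points \ref{it:C}--\ref{it:P} of
  Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
  Problems~\eqref{eq:PC} and~\eqref{eq:PL} have minimizers, as their
  admissible sets are compact and contain $\zero$ and $\un$ respectively. In
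  particular, $\lossinf$ vanishes on $[\Cinf(0),\maxcost]$.

  Let $\ell\in[0,\maxloss]$ and $c\in[0,\Cinf(0)]$. If a minimizer $\eta$
  of~\eqref{eq:PC} had $\loss(\eta)<\ell$, then $\eta\neq\un$, and
  $(1-t)\eta+t\un$ would be admissible and cheaper for small $t>0$. If a
  minimizer $\eta$ of~\eqref{eq:PL} had $C(\eta)<c$, then $\loss(\eta)>0$
  because $c\leq\Cinf(0)$, and $(1-t)\eta$ would be admissible with a smaller
  loss for small $t>0$. So all minimizers of~\eqref{eq:PC} have outcome
  $(\Cinf(\ell),\ell)$, and all minimizers of~\eqref{eq:PL} have outcome
  $(c,\lossinf(c))$. They are Pareto optimal, since a strategy which is at
  least as good as a minimizer in both objectives is again a minimizer.

  Conversely, a Pareto optimum with outcome $(c,\ell)$ is a minimizer of both
  problems, and $c=\Cinf(\ell)\leq\Cinf(0)$. This proves~\eqref{eq:F}.

  By~\eqref{eq:F}, the non-increasing functions $\Cinf$ and $\lossinf$ are
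  inverse bijections between $[0,\maxloss]$ and $[0,\Cinf(0)]$. A monotone
  bijection between intervals is continuous and strictly monotone, which
  gives \ref{it:C}--\ref{it:F}. Finally $\cp=(C,\loss)^{-1}(\F)$ is closed in
  $\Delta$, which gives~\ref{it:P}.
\end{proof}

\section{Stability of strict subsolutions}\label{sec:sub}

Let $(\Phi_\eta,\eta\in\Delta)$ be a family of maps, not necessarily linear,
from $\cl_+$ to itself.

\begin{hyp}[On the family of maps]\label{hyp:Phi}
  For each $f\in\cl_+$, the map $\eta\mapsto\Phi_\eta f$ is continuous from
  $\Delta$ to $L^p$. There is a constant $A>0$ such that:
  \begin{equation}\label{eq:lip}
    \norm{\Phi_\eta f-\Phi_\eta g}\leq A\norm{f-g}_p
    \quad\text{for all $\eta\in\Delta$ and $f,g\in\cl_+$.}
  \end{equation}
\end{hyp}

Under this assumption, every iterate $\eta\mapsto\Phi_\eta^nf$ is continuous
from $\Delta$ to $L^p$. This follows by induction from:
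\begin{equation}\label{eq:iterates}
  \norm{\Phi_\xi^{n+1}f-\Phi_\eta^{n+1}f}_p
  \leq A\norm{\Phi_\xi^nf-\Phi_\eta^nf}_p
  +\norm{\Phi_\xi(\Phi_\eta^nf)-\Phi_\eta(\Phi_\eta^nf)}_p.
\end{equation}

We call $f\in\cl_+$ a \emph{subsolution} of $\Phi_\eta$ if $f\leq\Phi_\eta f$,
and a \emph{strict subsolution} if moreover $f<\Phi_\eta f$ at every point of
$\{f>0\}$.

\begin{lemma}[Truncation]\label{lem:trunc}
  Suppose Assumption~\ref{hyp:Phi} holds. Let $f$ be a strict subsolution of
  $\Phi_\eta$ and let $\varepsilon>0$. For every $\xi$ in some neighborhood of
  $\eta$, the map $\Phi_\xi$ has a subsolution $v_\xi\leq f$ with
  $\norm{f-v_\xi}_p<\varepsilon$.
\end{lemma}

\begin{proof}
  For $a>0$, set:
  \[
    v_\xi=\min\bigl(f,(\Phi_\xi f-a)_+\bigr)
    \quad\text{and}\quad
    B_a=\{0<\Phi_\eta f-f<a\}.
  \]
  As $f\leq\Phi_\eta f$, we have $0\leq f-v_\eta\leq a$. Outside $B_a$,
  strictness gives $f=0$ or $\Phi_\eta f-a\geq f$, and so $v_\eta=f$. Hence:
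  \[
    \norm{f-v_\eta}_p\leq a\,\mu(B_a)^{1/p}.
  \]
  The sets $B_a$ decrease to $\emptyset$ as $a\downarrow0$, so this bound is
  $o(a)$. We may thus fix $a$ such that:
  \[
    \norm{f-v_\xi}_p<\min(\varepsilon,a/A)
  \]
  for $\xi=\eta$. Since $|v_\xi-v_\eta|\leq|\Phi_\xi f-\Phi_\eta f|$, the same
  inequality holds for all $\xi$ in a neighborhood of~$\eta$. For such $\xi$,
  \eqref{eq:lip} gives $\Phi_\xi v_\xi\geq\Phi_\xi f-a$. As $\Phi_\xi v_\xi$ is
  non-negative, we get
  $\Phi_\xi v_\xi\geq(\Phi_\xi f-a)_+\geq v_\xi$.
\end{proof}

\section{The loss functions of the SIS model}\label{sec:sis}

\subsection{The next-generation operators}

By Assumption~\ref{hyp:sis} and H\"older's inequality:
\begin{equation}\label{eq:holder}
  \norm{T_\eta f}\leq M\norm{f}_p
  \quad\text{for all $\eta\in\Delta$ and $f\in\cl$.}
\end{equation}
By positivity, we also have $\norm{T_\eta^n}=\norm{T_\eta^n\un}$.

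\begin{lemma}[Dependence on the strategy]\label{lem:T}
  The family $(T_\eta,\eta\in\Delta)$ satisfies Assumption~\ref{hyp:Phi}.
\end{lemma}

\begin{proof}
  The bound~\eqref{eq:lip} follows from~\eqref{eq:holder}. For
  $h\in L^1(\mu\otimes\mu)$, consider the map
  $\eta\mapsto\int_\Omega h(\cdot,y)\eta(y)\,\mu(\rd y)$ from $\Delta$ to
  $L^1(\mu)$. If $h$ is a linear combination of indicators of measurable
  rectangles, this map is continuous by definition of the weak-* topology.
  Such functions are dense in $L^1(\mu\otimes\mu)$, and replacing $h$ by $h'$
  moves the map by at most $\norm{h-h'}_{L^1(\mu\otimes\mu)}$, uniformly in
  $\eta$. So the map is continuous for every $h$. With
  $h(x,y)=k(x,y)f(y)/\gamma(y)$, we get that $\eta\mapsto T_\eta f$ is
  continuous into $L^1$. It is then continuous into $L^p$, as the functions
  $T_\eta f$ are uniformly bounded.
\end{proof}

\subsection{The effective reproduction number}

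\begin{lemma}[Sub-eigenfunctions]\label{lem:CW}
  Let $\eta\in\Delta$ and $\lambda>0$. If $\lambda f\leq T_\eta f$ for some
  non-zero $f\in\cl_+$, then $R_e(\eta)\geq\lambda$. If $R_e(\eta)>\lambda$,
  then there is such an $f$ with $\norm{f}_p>0$.
\end{lemma}

\begin{proof}
  The first claim follows from $\lambda^nf\leq T_\eta^nf$. For the second,
  let $S=T_\eta/\lambda$ and $s_n=\sum_{j=0}^nS^j\un$. Then
  $s_n\leq\un+Ss_n$, and $m_n=\norm{s_n}\geq\norm{S^n}$ tends to infinity. The
  functions $u_n=s_n/m_n$ take values in $[0,1]$ and satisfy:
  \[
    u_n\leq\frac1{m_n}+Su_n,
    \qquad\text{whence by~\eqref{eq:holder}}\qquad
    1=\norm{u_n}\leq\frac1{m_n}+\frac M\lambda\norm{u_n}_p.
  \]
  Let $f=\limsup_n u_n$. Applying the reverse Fatou lemma to these two
  inequalities gives $f\leq Sf$ and $\norm{f}_p\geq\lambda/M$.
\end{proof}

\begin{proposition}[Regularity of $R_e$]\label{prop:Re}
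  The loss $R_e$ is continuous on $\Delta$ and satisfies~\eqref{eq:subhom}.
\end{proposition}

\begin{proof}
  If $\xi\leq\theta\eta$, then $T_\xi^n\un\leq\theta^nT_\eta^n\un$, which
  gives~\eqref{eq:subhom}.

  By~\eqref{eq:holder}, we have
  $\norm{T_\eta^{n+1}}\leq M\norm{T_\eta^n\un}_p\leq M\norm{T_\eta^n}$.
  Therefore:
  \[
    R_e(\eta)=\inf_{n\geq1}\bigl(M\norm{T_\eta^n\un}_p\bigr)^{1/(n+1)}.
  \]
  Each term is continuous in $\eta$ by Lemma~\ref{lem:T}
  and~\eqref{eq:iterates}, so $R_e$ is upper semi-continuous.

  Lower semi-continuity is clear where $R_e$ vanishes. Otherwise, let
  $0<\ell<\lambda<R_e(\eta)$ and take $f$ from Lemma~\ref{lem:CW}. It is a
  strict subsolution of $T_\eta/\ell$. Apply Lemma~\ref{lem:trunc} to the maps
  $T_\xi/\ell$ with $\varepsilon=\norm{f}_p$. For $\xi$ near $\eta$, it gives a
  non-zero $v_\xi\in\cl_+$ with $\ell v_\xi\leq T_\xi v_\xi$, and so
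  $R_e(\xi)\geq\ell$.
\end{proof}

\subsection{The size of the endemic state}\label{sec:I}

For $\eta\in\Delta$ and $f\in\cl_+$, set:
\[
  \Phi_\eta f=\frac{\gamma\,T_\eta f}{\gamma+T_\eta f}.
\]
For every $b>0$, the function $u\mapsto bu/(b+u)$ is increasing, $1$-Lipschitz
and bounded by $b$ on~$\R_+$. So this family satisfies
Assumption~\ref{hyp:Phi} by Lemma~\ref{lem:T}, and $\Phi_\eta f$ is at most
$\gamma$ and non-decreasing in both $f$ and $\eta$.
Equation~\eqref{eq:equilibrium} says exactly that $\gamma g$ is a fixed point
of $\Phi_\eta$.

The sequence $\Phi_\eta^n\gamma$ is non-increasing, and its pointwise limit
$f_\eta$ is a fixed point by dominated convergence. A subsolution $v$ satisfies
$v\leq\gamma$, hence $v\leq\Phi_\eta^n\gamma$ for all $n$. Thus, for
$v\in\cl_+$:
\begin{equation}\label{eq:comparison}
  v\leq\Phi_\eta v\quad\Longrightarrow\quad v\leq f_\eta.
\end{equation}
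In particular, $\mathfrak g_\eta=f_\eta/\gamma$ is the largest equilibrium, and:
\[
  \I(\eta)=J(\eta,f_\eta),
  \qquad\text{where}\quad
  J(\eta,f)=\int_\Omega\eta\,\frac f\gamma\,\rd\mu
  \quad\text{for } \zero\leq f\leq\gamma.
\]
The function $J$ is jointly continuous, with the $L^p$ topology on its second
argument. Indeed, for every $\delta>0$:
\[
  |J(\xi,v)-J(\eta,f)|
  \leq\Bigl|\int_\Omega(\xi-\eta)\frac f\gamma\,\rd\mu\Bigr|
  +\frac{\norm{v-f}_p}{\delta}+\mu(\gamma<\delta),
\]
and the last term tends to $0$ with $\delta$.

\begin{proposition}[Regularity of $\I$]\label{prop:I}
  The loss $\I$ is continuous on $\Delta$ and satisfies~\eqref{eq:subhom}.
\end{proposition}

\begin{proof}
  If $\xi\leq\theta\eta$, then $f_\xi=\Phi_\xi f_\xi\leq\Phi_\eta f_\xi$. So
  $f_\xi\leq f_\eta$ by~\eqref{eq:comparison}, which gives~\eqref{eq:subhom}.

  By dominated convergence, we have
  $\I(\eta)=\inf_nJ(\eta,\Phi_\eta^n\gamma)$. Each term is continuous in $\eta$
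  by~\eqref{eq:iterates}, so $\I$ is upper semi-continuous.

  Now let $\ell<\I(\eta)$, and choose $\theta\in(0,1)$ such that
  $J(\eta,\theta f_\eta)=\theta\,\I(\eta)>\ell$. On $\{f_\eta>0\}$, the function
  $u=T_\eta f_\eta$ is positive, and:
  \[
    \Phi_\eta(\theta f_\eta)=\frac{\theta\gamma u}{\gamma+\theta u}
    >\frac{\theta\gamma u}{\gamma+u}=\theta f_\eta.
  \]
  So $\theta f_\eta$ is a strict subsolution of $\Phi_\eta$. By
  Lemma~\ref{lem:trunc} and the continuity of $J$ at $(\eta,\theta f_\eta)$, for
  $\xi$ near $\eta$ the map $\Phi_\xi$ has a subsolution $v_\xi$ with
  $J(\xi,v_\xi)>\ell$. By~\eqref{eq:comparison}, we get
  $\I(\xi)\geq J(\xi,v_\xi)>\ell$. Thus $\I$ is lower semi-continuous.
\end{proof}

\subsection{Conclusion for the SIS model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The uniform cost is weak-* continuous, decreasing, and zero at $\un$. By
  Propositions~\ref{prop:Re} and~\ref{prop:I}, Assumption~\ref{hyp:CL}
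  therefore holds for both losses, and Proposition~\ref{prop:pareto} applies.
\end{proof}

\begin{remark}[On the scope of the proof]
  The proof covers the degenerate case $\maxloss=0$, and applies unchanged to
  every continuous decreasing cost with $C(\un)=0$. It works with
  neighborhoods in $\Delta$ rather than sequences, so it needs no separability
  of $L^1(\mu)$. It does not use the threshold property
  $\I(\eta)>0\Leftrightarrow R_e(\eta)>1$.

  The spectral method of~\cite{ddz-topo} gives more in another direction: the
  continuity of the whole spectrum, for a larger class of kernels acting
  on~$L^p$. We do not recover that statement, which Theorem~\ref{thm:main} does
  not require.
\end{remark}

\end{document}
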